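# The Price of Lattice Randomization on the High-Power Gaussian Broadcast Channel with an Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a transmitter that sends a confidential message to each of two receivers over Gaussian channels, in the presence of an eavesdropper that is noisier than both. Bagherikaram, Motahari and Khandani achieved the secrecy capacity region by a superposition code that is randomized separately in its two layers. We ask whether one lattice can supply this randomization, as it does in coset coding for a single receiver. The map from messages to cosets may be arbitrary, and secrecy is measured by the equivocation rate. We work in the high-power model, in which all signals are observed modulo the lattice.

We first show that, at every boundary point with both rates positive, the least rate of randomness needed in addition to the lattice is exactly that of the second layer of their scheme. We then determine the region achievable without additional randomness, to within two bits in the rate of the strong receiver at every fixed rate of the weak receiver. This region can be smaller than the secrecy capacity region by a factor arbitrarily close to two, and never by more. Finally, we show that the converses hold, as the power tends to infinity, for power-limited codes with either scaled coset decoding or discrete Gaussian shaping. The proofs rest on two inequalities for Gaussian noise on a flat torus.

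## I. Introduction

Information theoretic secrecy goes back to Shannon [1]. Wyner [2] showed that channel noise can take the place of a key if the encoder is stochastic. Each message is assigned a set of codewords, and one of them is sent at random. The Gaussian wire-tap channel was solved in [3], and the general wire-tap channel in [4].

Bagherikaram, Motahari and Khandani [5] considered two legitimate receivers and an external eavesdropper. They found the secrecy capacity region of the degraded channel and of the Gaussian channel. A Gaussian converse based on Costa's inequality appears in [6]. Ekrem and Ulukus solved the degraded case independently [7] and also solved the Gaussian MIMO case [8]. Further classes of channels are treated in [9]. The secret superposition scheme of [5] makes two random choices, one among the cloud centers and one among the satellites of the chosen center.

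For a single Gaussian receiver, the standard structured way to make the random choice is lattice coset coding [10]. The message selects a coset of a lattice $\Lambda$, and a random point of the coset is sent. Ling, Luzzi, Belfiore and Stehlé [11] analyzed this method for the mod-$\Lambda$ channel and for discrete Gaussian shaping. Liu, Yan and Ling [12] achieved the secrecy capacity with polar lattices. Lattice achievability results for other Gaussian broadcast models are given in [13], [14].

On the converse side, the total randomness needed by a wire-tap encoder is studied in [15], [16], and limitations of linear encoders are known in lossy source coding [17]. We are not aware of an earlier converse that restricts only the structure of the randomization and leaves the message codebook free.

In this paper, we determine how far the randomization of [5] can be replaced by a lattice. The coset may be any function of the two messages and of an additional random index of rate $R_0$. In particular, the messages may use nonlinear superposition. The choice $R_0=0$ costs nothing when there is one receiver, and it is no restriction when there is no eavesdropper. With two receivers and an eavesdropper, we prove the following for the mod-$\Lambda$ model with noise variances $N_1<N_2<N_3$.

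1. The boundary point with second-layer power $a\in(0,\infty)$ is achievable if and only if $R_0\ge\frac12\log(1+a/N_3)$. Thus a lattice can replace all of the first-layer randomization of [5] and none of the second.
2. For $R_0=0$, it is optimal to within two bits in $R_1$ to time-share between serving receiver 1 alone and using an ordinary Gaussian broadcast code of power $N_3-N_2$.
3. For $R_0=0$, the worst-case multiplicative loss is exactly two.

The techniques build on earlier work. The heat-flow identities are those of Stam, Costa and Villani [18]–[20]. The use of maximal correlation to compare Fisher informations follows [21], [22]. The representation of a score through a Stein kernel is from [23], and the entropy comparison in Section VI follows the approach of [24]. The main new step is to bound the part of the score that is determined by the transmitted coset by the information leaked about that coset.

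Section II describes the model. Section III characterizes the achievable rates in multi-letter form and collects the tools. Section IV finds the randomness required on the boundary. Section V treats $R_0=0$, Section VI treats power-limited codes, and Section VII concludes.

## II. Preliminaries

Logarithms are natural, and $C(x)=\frac12\log(1+x)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Lattices have full rank. Differential entropy on the torus $\mathbb R^n/\Lambda$ is taken with respect to Lebesgue measure.

For an input $X\in\mathbb R^n$, the receivers and the eavesdropper observe
$$Y_1=X+G_1,\qquad Y_2=X+G_2,\qquad Z=X+G_3,$$
where $G_k\sim\mathcal N(0,N_kI)$ is independent of $X$ and $0<N_1<N_2<N_3$. Put $C_k=\frac12\log(N_3/N_k)$ for $k=1,2$, and
$$R_1^*(a)=C\!\left(\frac a{N_1}\right)-C\!\left(\frac a{N_3}\right),\qquad R_2^*(a)=\frac12\log\frac{a+N_3}{a+N_2}.\tag{1}$$
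On $[0,\infty]$, the function $R_1^*$ increases strictly from $0$ to $C_1$, and $R_2^*$ decreases strictly from $C_2$ to $0$.

By Theorem 3 of [5], [6], the secrecy capacity region at power $P$ consists of the pairs with
$$R_1\le R_1^*(a),\qquad R_2\le R_2^*(a)-R_2^*(P)$$
for some $a\in[0,P]$. Here $a$ is the power of the second layer, whose randomization has rate $C(a/N_3)$. As $P\to\infty$, the region converges to
$$\mathcal C=\bigcup_{a\in[0,\infty]}[0,R_1^*(a)]\times[0,R_2^*(a)].$$

**Definition 1.** A *mod-$\Lambda$ code* of length $n$ consists of a lattice $\Lambda\subset\mathbb R^n$, an arbitrary map
$$c:\{1,\dots,M_0\}\times\{1,\dots,M_1\}\times\{1,\dots,M_2\}\to\mathbb R^n/\Lambda,$$
and two decoders. The messages $W_1,W_2$ and the encoder's private index $W_0$ are independent and uniform. The transmitted coset is $S=c(W_0,W_1,W_2)$. Receiver $k$ estimates $W_k$ from $\bar Y_k=S+G_k \bmod\Lambda$, and the eavesdropper observes $\bar Z=S+G_3\bmod\Lambda$.

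This is the mod-$\Lambda$ wire-tap channel of [11] with two receivers. It describes an encoder of unlimited power that spreads its signal evenly over the coset $S$. The randomness used within the coset is not counted.

**Definition 2.** A nonnegative pair $(R_1,R_2)$ belongs to $\mathcal L(R_0)$ if, for every $\epsilon>0$, there is a mod-$\Lambda$ code of length $n\ge1/\epsilon$, for some lattice $\Lambda$, with error probability at most $\epsilon$ and
$$\tfrac1n\log M_0\le R_0+\epsilon,\qquad \left|\tfrac1n\log M_k-R_k\right|\le\epsilon\ \ (k=1,2),\qquad I(W_1,W_2;\bar Z)\le n\epsilon .$$

The last condition is the secrecy requirement of [5]. Our converses therefore also hold under strong secrecy. We call the case $R_0=0$ *pure lattice randomization*.

## III. General Lattice-Randomized Codes

A *triple* $(\Lambda,U,S)$ consists of a lattice in some $\mathbb R^n$ and a pair of finite-valued random variables with $S\in\mathbb R^n/\Lambda$. With $S$ as the channel input, define
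$$nr_0=I(S;\bar Z),\quad nr_1=I(S;\bar Y_1|U)-I(S;\bar Z|U),\quad nr_2=I(U;\bar Y_2)-I(U;\bar Z).$$
The following theorem applies the coding argument of [5] to a torus.

**Theorem 1.** *A nonnegative pair $(R_1,R_2)$ belongs to $\mathcal L(R_0)$ if and only if there is a sequence of triples with*
$$\limsup r_0\le R_0,\qquad \liminf r_1\ge R_1,\qquad \liminf r_2\ge R_2.\tag{2}$$

**Remark 1.** A direct sum of independent triples averages $(r_0,r_1,r_2)$ with weights proportional to the dimensions. Hence $\mathcal L(R_0)$ is convex.

*Proof.*

*Achievability:* Fix a triple and $\gamma>0$. We use $m$ blocks of length $n$ and the lattice $\Lambda^m$. Rates in this part are per block.

1) *Codebook Generation:* Let $W_k$ have any rate at most $(nr_k-\gamma)^+$. Let $W_0=(T_1,T_2)$, where $T_2$ has rate $(I(U;\bar Z)-\gamma)^+$ and $T_1$ has rate $(I(S;\bar Z|U)-\gamma)^+$. Draw words $u^m(w_2,t_2)$ from $P_U^m$. For each of them, draw words $s^m(w_2,t_2,w_1,t_1)$ from $P_{S|U}^m$.

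2) *Encoding:* Send the coset $s^m(W_2,T_2,W_1,T_1)$.

3) *Decoding:* Receiver 2 decodes $(W_2,T_2)$. Receiver 1 decodes this pair and then $(W_1,T_1)$.

4) *Error Probability Analysis:* The two layers have rates that are zero or below $I(U;\bar Y_2)$ and $I(S;\bar Y_1|U)$, respectively. Since the channel is degraded, the average error probability vanishes as $m\to\infty$. By the same superposition argument, $W_0$ can be decoded from $\bar Z^m$ when the messages are given.

5) *Equivocation Calculation:* On average over the codebook, Fano's inequality gives
$$\begin{aligned}I(W_1,W_2;\bar Z^m)&=I(S^m;\bar Z^m)-I(W_0;\bar Z^m|W_1,W_2)\\&\le mI(S;\bar Z)-H(W_0)+o(m)\le2\gamma m+o(m).\end{aligned}$$
By Markov's inequality, some codebook has both small error probability and small leakage. The rate of $W_0$ is at most $nr_0$. Now let $\gamma\to0$ and move along the sequence of triples.

*Converse:* Given a sequence of codes, take $U=W_2$. Secrecy gives
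$$nr_0\le I(W_1,W_2;\bar Z)+H(W_0)\le nR_0+o(n).$$
Fano's inequality and secrecy give $nR_2\le nr_2+o(n)$ and
$$nR_1\le I(W_1;\bar Y_1|W_2)-I(W_1;\bar Z|W_2)+o(n)\le nr_1+o(n).$$
The last step uses $I(S;\bar Y_1|W_1,W_2)\ge I(S;\bar Z|W_1,W_2)$, which holds by degradedness. ∎

We next evaluate (2) for Gaussian layers on a good lattice. Let $B_t$ be a standard Brownian motion in $\mathbb R^n$, and let $g_t$ be its density. Then $u_t(w)=\sum_{\lambda\in\Lambda}g_t(w+\lambda)$ is the density of $B_t\bmod\Lambda$.

Any mixture $p$ of translates of $u_t$ equals $e^{-|y|^2/2t}$ times a log-convex function. Also, $u_t$ has positive Fourier coefficients, so it is largest at $0$. Consequently,
$$\nabla^2(-\log p)\preceq I/t,\qquad u_t(0)e^{-|w|^2/2t}\le u_t(w)\le u_t(0).\tag{3}$$

**Lemma 1.** *Let $v\ge N_3$ and $s\ge0$, and put $H(t)=\frac12\log\min(t,v)$. There is a sequence of triples with*
$$\begin{aligned}r_0&\to\tfrac12\log(v/N_3),\\ r_1&\to H(N_1+s)-H(N_1)-H(N_3+s)+H(N_3),\\ r_2&\to H(N_3+s)-H(N_2+s).\end{aligned}$$

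*Proof.* By [25] or [26, Theorem 1], there are lattices whose Voronoi cells $\mathcal V$ satisfy $\mathrm{vol}(\mathcal V)^{2/n}\to2\pi ev$ and $\pi_n:=\Pr(B_t\in\mathcal V)\to1$ for every $t<v$.

Fix $t<v$. Integrating (3) over $\mathcal V$ gives $u_t(0)(2\pi t)^{n/2}\le1/\pi_n$. Hence
$$1\le u_t(w)/g_t(w)\le e^{|w|^2/2t}/\pi_n.$$
We use this bound outside $\mathcal V$, and $\log x\le x$ inside $\mathcal V$, to obtain
$$0\le h(B_t)-h(B_t\bmod\Lambda)=E\log\frac{u_t(B_t)}{g_t(B_t)}\le1+\log\frac1{\pi_n}+\frac{E[|B_t|^2;B_t\notin\mathcal V]}{2t}.$$
The right side is $o(n)$ by the Cauchy–Schwarz inequality. The entropy $h(B_t\bmod\Lambda)$ is nondecreasing in $t$ and at most $\log\mathrm{vol}(\mathcal V)$. Therefore
$$\tfrac1nh(B_t\bmod\Lambda)\to\tfrac12\log(2\pi e)+H(t)\qquad\text{for all }t>0.$$

Take $U$ uniform on the torus, and let $S$ be $U$ plus independent $\mathcal N(0,sI)$ noise. This gives the stated limits. To make the pair finite-valued, quantize $U$ and this noise on the torus. For fixed $n$, the output densities are bounded away from zero and converge uniformly as the quantization is refined, so the rates converge. ∎

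For the converses we follow a triple along the heat flow. Let $S_t=S+B_t\bmod\Lambda$, with $B$ independent of $(U,S)$. Let $p_t$ be the density of $S_t$ given $U$, and put
$$\rho_t=\nabla\log p_t,\qquad J(t)=E|\rho_t(S_t)|^2.$$
The dependence on $U$ is suppressed, and expectations include the average over $U$.

The densities are smooth and positive, and the torus has no boundary. For every smooth periodic vector field $w$, which may depend on $U$, integration by parts gives
$$E[\rho_t(S_t)\cdot w(S_t)]=-E[\operatorname{div}w(S_t)]=-\tfrac1tE[B_t\cdot w(S_t)].\tag{4}$$
It follows that
$$\rho_t(S_t)=-\tfrac1tE[B_t|U,S_t],\qquad J(t)\le n/t,\qquad E\operatorname{tr}\nabla\rho_t(S_t)=-J(t).\tag{5}$$
The heat equation gives the standard identities [18], [20]
$$\frac d{dt}h(S_t|U)=\frac{J(t)}2,\qquad J'(t)=-E\|\nabla\rho_t(S_t)\|^2\le-\frac{J(t)^2}n.\tag{6}$$
For the second identity, put $f=\log p_t$. Integration by parts gives $J'=E[\nabla f\cdot\nabla\Delta f-\frac12\Delta|\nabla f|^2]$, and the expression in brackets equals $-\|\nabla^2f\|^2$.

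These facts also apply when $U$ or $S$ is constant. Thus $h(S_t)$ and $h(B_t\bmod\Lambda)$ have derivatives in $[0,n/2t]$. Since $I(S;S_t|U)=h(S_t|U)-h(B_t\bmod\Lambda)$, we obtain
$$\tfrac1nI(S;S_t|U)\le r_0+\tfrac12\log(N_3/t),\qquad t\le N_3.\tag{7}$$

**Lemma 2.** *Any sequence of triples satisfying (2) has a subsequence on which $tJ(t)/n$ converges pointwise to a function $\sigma:[N_1,N_3]\to[0,1]$, and*
$$R_2\le R_2':=\frac12\int_{N_2}^{N_3}\frac{\sigma(t)}t\,dt,\qquad R_1\le C_1-R_2'-\frac12\int_{N_1}^{N_2}\frac{\sigma(t)}t\,dt.\tag{8}$$
*If $a'\in[0,\infty]$ is defined by $R_2'=R_2^*(a')$, then $R_1\le R_1^*(a')$. In particular, $\mathcal L(R_0)\subseteq\mathcal C$. If $(R_1,R_2)=(R_1^*(a),R_2^*(a))$ with $0<a<\infty$, then $\sigma(t)=t/(t+a)$ on $(N_1,N_3)$.*

*Proof.* The functions $J(t)/n$ are bounded and nonincreasing, so Helly's theorem gives the subsequence. By (6) and the derivative bounds above,
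$$nr_2\le\frac12\int_{N_2}^{N_3}J(t)\,dt,\qquad nr_1\le\frac12\int_{N_1}^{N_3}\Big(\frac nt-J(t)\Big)dt.$$
Bounded convergence gives (8).

Write $\sigma(t)=t/(t+a(t))$ with $a(t)\in[0,\infty]$. By (6), $n/J(t)-t$ is nondecreasing, so $a(t)$ is nondecreasing. The definition of $a'$ then forces $a(N_2)\le a'$. Hence $a(t)\le a'$ on $[N_1,N_2]$, and (8) gives
$$R_1\le C_1-R_2^*(a')-\frac12\int_{N_1}^{N_2}\frac{dt}{t+a'}=R_1^*(a').$$

At the boundary point with parameter $a$, strict monotonicity in (1) gives $a'=a$. Equality then holds above, so $a(t)=a$ almost everywhere on $[N_1,N_2]$. Thus $a(t)\ge a$ on $[N_2,N_3]$, and $R_2'=R_2^*(a)$ forces equality almost everywhere there too. Monotonicity of $a(t)$ completes the proof. ∎

## IV. The Randomness Required on the Boundary

In this section, we find the least $R_0$ for every boundary point at which both receivers are served.

**Theorem 2.** *Let $0<a<\infty$. The pair $(R_1^*(a),R_2^*(a))$ belongs to $\mathcal L(R_0)$ if and only if*
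$$R_0\ge C(a/N_3).$$

**Remark 2.** The threshold equals the second-layer randomization rate $I(X;Z)-I(U;Z)$ of the Gaussian scheme in [5]. In particular, pure lattice randomization misses every such boundary point, for all $N_1<N_2<N_3$.

**Remark 3.** The index $W_0$ may itself select a point of a shaped lattice codebook. The theorem says that this second choice cannot be merged with the first into the choice of a point in one coset.

*Proof.*

*Achievability:* Apply Theorem 1 and Lemma 1 with $v=N_3+a$ and $s=a$.

*Converse:* In $\mathbb R^n$, small Fisher information implies large entropy. This fails on a torus, where the uniform law has zero Fisher information. The next lemma recovers what we need when the Jacobian of the score is close to a multiple of the identity.

**Lemma 3.** *For any triple and any $\tau,v,\eta>0$, let $\delta\ge0$ be given by $n\delta^2=E\|I+v\nabla\rho_\tau(S_\tau)\|^2$. Then*
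$$\frac1nI(S;S_\tau|U)\ge\frac12\log\frac{v+\eta}{\tau+\eta}-2\log\Big(1+\delta+\delta\sqrt{v/\eta}\Big).$$

*Proof.* We use the score to map the torus into $\mathbb R^n$. Let
$$V=-v\rho_\tau(S_\tau),\qquad A=-v\nabla\rho_\tau(S_\tau),\qquad \Xi=V+\sqrt\eta\,G,$$
where $G$ is an independent standard Gaussian vector. The matrix $A$ is symmetric, and $E\|I-A\|^2=n\delta^2$.

Let $f$ be a smooth, compactly supported vector field on $\mathbb R^n$, possibly depending on $U$. By (4) and Gaussian integration by parts,
$$\begin{aligned}E[V\cdot f(\Xi)]&=vE\operatorname{tr}(A\nabla f(\Xi)),\\ E[G\cdot f(\Xi)]&=\sqrt\eta\,E\operatorname{div}f(\Xi),\\ E[(I-A)G\cdot f(\Xi)]&=\sqrt\eta\,E\operatorname{tr}((I-A)\nabla f(\Xi)).\end{aligned}$$
Combining these identities gives
$$(v+\eta)E\operatorname{div}f(\Xi)=E\Big[\Big(\Xi+\frac v{\sqrt\eta}(I-A)G\Big)\cdot f(\Xi)\Big].$$
The score of $\Xi$ given $U$ is therefore
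$$-\frac1{v+\eta}E\Big[\Xi+\frac v{\sqrt\eta}(I-A)G\,\Big|\,U,\Xi\Big].$$

By (5), $E|V|^2=vE\operatorname{tr}A\le nv(1+\delta)$. Hence the conditional Fisher information $J_\Xi$ satisfies
$$\sqrt{\frac{J_\Xi}n}\le\frac{(1+\delta)\sqrt{v+\eta}+v\delta/\sqrt\eta}{v+\eta}\le\frac{1+\delta+\delta\sqrt{v/\eta}}{\sqrt{v+\eta}}.$$
Stam's inequality in $\mathbb R^n$ states that a density with entropy $h$ and Fisher information $J$ satisfies $h\ge\frac n2\log(2\pi en/J)$. Applying it for each value of $U$ and using Jensen's inequality, we get
$$\tfrac1nh(\Xi|U)\ge\tfrac12\log\big(2\pi e(v+\eta)\big)-\log\big(1+\delta+\delta\sqrt{v/\eta}\big).$$

Given $(U,S)$, the vector $V$ is a function of $B_\tau$ with Jacobian $A$. The Gaussian Poincaré inequality gives
$$E\big|V-E[V|U,S]\big|^2\le\tau E\|A\|^2\le n\tau(1+\delta)^2.$$
Therefore
$$\tfrac1nh(\Xi|U,S)\le\tfrac12\log\big(2\pi e(\tau+\eta)\big)+\log(1+\delta).$$
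The lemma follows from $I(S;S_\tau|U)\ge h(\Xi|U)-h(\Xi|U,S)$. ∎

Now suppose that the boundary point belongs to $\mathcal L(R_0)$. By Theorem 1 and Lemma 2, there is a sequence of triples satisfying (2) with $J(t)/n\to1/(t+a)$ on $(N_1,N_3)$. Fix $N_1<t_1<t_2<N_3$. By (5) and (6),
$$\begin{aligned}&\frac1n\int_{t_1}^{t_2}E\Big\|\nabla\rho_t(S_t)+\frac I{t+a}\Big\|^2dt\\&\qquad=\frac{J(t_1)-J(t_2)}n-\int_{t_1}^{t_2}\frac{2J(t)}{n(t+a)}\,dt+\int_{t_1}^{t_2}\frac{dt}{(t+a)^2}\ \longrightarrow\ 0.\end{aligned}$$
For each triple we can therefore choose $\tau\in[t_1,t_2]$ so that, with $v=\tau+a$, the quantity $\delta$ in Lemma 3 tends to zero. Lemma 3 and (7) give
$$C\Big(\frac a{N_3+\eta}\Big)\le R_0+\frac12\log\frac{N_3}{t_1}.$$
Letting $\eta\to0$ and $t_1\to N_3$ proves the converse. ∎

## V. The Secrecy Rate Region of Pure Lattice Randomization

We now measure the loss when $R_0=0$.

**Theorem 3.** *Let $\mathcal R_I$ be the set of nonnegative pairs satisfying*
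$$R_1\le(1-b)C_1+b\,C\!\left(\frac s{N_1}\right),\qquad R_2\le\frac b2\log\frac{N_3}{N_2+s}\tag{9}$$
*for some $b\in[0,1]$ and $s\in[0,N_3-N_2]$. Then $\mathcal R_I\subseteq\mathcal L(0)$. Conversely, every $(R_1,R_2)\in\mathcal L(0)$ satisfies*
$$\big((R_1-\log4)^+,\,R_2\big)\in\mathcal R_I\tag{10}$$
*and*
$$\frac{R_1}{C_1}+\frac{R_2}{C_2}\le1+\frac{N_3-N_2}{2N_1C_1}.\tag{11}$$

**Remark 4.** For $b=1$, (9) is the capacity region of a Gaussian broadcast channel with power $N_3-N_2$ and no secrecy constraint. For $s=0$, it is time division between $(C_1,0)$ and $(0,C_2)$. The gap in (10) is two bits, and $R_2$ is not reduced at all.

**Corollary 1.** *For all $N_1<N_2<N_3$, we have $\mathcal C\subseteq2\mathcal L(0)$. No constant smaller than $2$ has this property.*

*Proof of Corollary 1.* The region $\mathcal C$ lies in $[0,C_1]\times[0,C_2]$, and $\mathcal L(0)$ contains the time-division triangle. This gives the inclusion.

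Now take $(N_1,N_2,N_3)=(1,L,L+1)$. By (11), pure lattice randomization satisfies
$$\frac{R_1}{C_1}+\frac{R_2}{C_2}\le1+\frac1{\log(L+1)}.\tag{12}$$
On the other hand, (1) with $a=\theta L$ gives
$$R_1^*(a)\ge C_1-C(1/\theta),\qquad R_2^*(a)\ge\frac{C_2}{1+\theta}.$$
With $\theta=1/\log L$, both $R_1^*(a)/C_1$ and $R_2^*(a)/C_2$ tend to $1$ as $L\to\infty$. ∎

**Remark 5.** In this example, at $R_2=C_2/2$, secret superposition gives $R_1\ge C_1-\frac12\log2$. Pure lattice randomization gives at most $(C_1+1)/2$. The additive loss in $R_1$ is thus unbounded. A large loss requires the weak receiver to be close to the eavesdropper: if $N_3\ge2N_2$, then (16) below bounds the loss by half a bit.

*Proof of Theorem 3.*

*Achievability:* Apply Theorem 1 and Lemma 1 with $v=N_3$. For $s\le N_3-N_2$, we obtain (9) with $b=1$. For $s=N_3$, we obtain $(C_1,0)$. Convexity gives the rest.

*Converse:* The following lemma shows that, when little is revealed about the coset at noise level $\tau$, the quantity $tJ(t)$ cannot be much smaller at lower noise levels.

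**Lemma 4.** *For any triple and any $0<t\le\tau$,*
$$tJ(t)\ge\tau J(\tau)-2\Big(\frac\tau t-1\Big)I(S;S_\tau|U).$$

*Proof.* Let $\mu(U,S)=E[\rho_\tau(S_\tau)|U,S]$ and $q=E|\mu(U,S)|^2$. Define the periodic vector field
$$w(y)=\int\rho_\tau(y+z)\,g_{\tau-t}(z)\,dz,$$
so that $w(S_t)=E[\rho_\tau(S_\tau)|U,S,B_t]$. By (4),
$$E[\rho_t(S_t)\cdot w(S_t)]=-E\operatorname{div}w(S_t)=-E\operatorname{div}\rho_\tau(S_\tau)=J(\tau).$$

For fixed $(U,S)$, expand $\rho_\tau(S+B_\tau)$ in Hermite polynomials of $B_\tau$. Conditioning on $B_t$ multiplies the squared norm of the degree-$j$ part by $(t/\tau)^j$ and preserves orthogonality. The degree-zero part is $\mu(U,S)$. With $\lambda=\tau/t$, this gives
$$E|w(S_t)|^2\le q+\frac{J(\tau)-q}\lambda.$$
Expanding $E|\rho_t(S_t)-\lambda w(S_t)|^2\ge0$ now yields $J(t)\ge\lambda J(\tau)-\lambda(\lambda-1)q$. Equivalently,
$$tJ(t)\ge\tau J(\tau)-(\lambda-1)\tau q.$$

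It remains to show that $\tau q\le2I(S;S_\tau|U)$. Draw $S'$ from the law of $S$ given $(U,S_\tau)$, conditionally independently of $(S,B_\tau)$. Then $(U,S',S_\tau)$ has the same law as $(U,S,S_\tau)$. By (5),
$$E[B_\tau|U,S']=-\tau E[\rho_\tau(S_\tau)|U,S']=-\tau\mu(U,S').$$
Therefore
$$\frac{\tau q}2\overset{(a)}\le I(S';B_\tau|U)\overset{(b)}\le I(S';S_\tau|U)=I(S;S_\tau|U).$$
Step $(a)$ holds because $B_\tau$ is independent of $U$, and a law with mean $z$ has divergence at least $|z|^2/2\tau$ from $\mathcal N(0,\tau I)$. Step $(b)$ is the data processing inequality. ∎

Let $(R_1,R_2)\in\mathcal L(0)$, and take $\sigma$ and $R_2'$ from Lemma 2. We combine Lemma 4 with (7), use $\tau\log(N_3/\tau)\le N_3-\tau$, and pass to the limit. Since $r_0\to0$, we obtain
$$\sigma(t)\ge\sigma(\tau)-\frac{N_3-\tau}t,\qquad N_1\le t\le\tau\le N_3.\tag{13}$$

Put $b=\sup_{[N_2,N_3]}\sigma$, so that $b\ge R_2'/C_2$. By (13),
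$$\sigma(t)\ge b-\frac{N_3-N_2}t,\qquad N_1\le t\le N_2.\tag{14}$$
Substituting into (8) gives
$$R_1\le C_1-R_2'-b(C_1-C_2)+\frac{N_3-N_2}{2N_1}\le C_1\Big(1-\frac{R_2'}{C_2}\Big)+\frac{N_3-N_2}{2N_1}.$$
This proves (11).

We turn to (10). If $b=0$, then $R_2=0$ and $R_1\le C_1$, so the pair lies in $\mathcal R_I$. Assume $b>0$, and define $s\in[0,N_3-N_2]$ by
$$R_2'=\frac b2\log\frac{N_3}{N_2+s}.$$
Let $\kappa=N_3/N_2$ and $D=\int_{N_2}^{N_3}(b-\sigma(\tau))\,d\tau$. Then
$$D\le2N_3(bC_2-R_2')=bN_3\log(1+s/N_2)\le\kappa bs.$$

We claim that $\sigma(t)\ge b-\sqrt{2D/t}$ on $[N_1,N_2]$. For $0<x\le N_3-N_2$, averaging (13) over $\tau\in[N_3-x,N_3]$ gives
$$\sigma(t)\ge b-\frac Dx-\frac x{2t}.$$
If $D=0$, let $x\to0$. If $0<\sqrt{2Dt}\le N_3-N_2$, take $x=\sqrt{2Dt}$. In the remaining case, the claim follows from (14).

Let $R_1'$ be the right side of the first inequality in (9) for these values of $b$ and $s$. Then $(R_1',R_2')\in\mathcal R_I$, and
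$$R_1'=C_1-R_2'-\frac12\int_{N_1}^{N_2}\frac b{t+s}\,dt.$$
If $s=0$, then $D=0$, and the claim and (8) give $R_1\le R_1'$. If $s>0$, then
$$\begin{aligned}R_1-R_1'&\le\frac12\int_{N_1}^{N_2}\Big(b-\sigma(t)-\frac{bs}{t+s}\Big)\frac{dt}t\\&\overset{(a)}\le\frac12\int_0^\infty\Big(\min\{b,\sqrt{2\kappa by}\}-\frac{by}{1+y}\Big)\frac{dy}y\\&\overset{(b)}=\frac b2\Big(2+\log\frac{2\kappa}b\Big)\overset{(c)}\le\frac12\log(2e^2\kappa).\end{aligned}\tag{15}$$
In $(a)$ we use the claim and $\sigma\ge0$, substitute $y=s/t$, and extend the range of a nonnegative integrand. Step $(b)$ follows by splitting the integral at $y=b/2\kappa$. Step $(c)$ holds because the expression increases with $b$ on $(0,1]$.

A second estimate is useful when $\kappa$ is not close to $1$. Take $a'$ from Lemma 2 and put $\theta=a'/(a'+N_3)\in[0,1]$. The point (9) with $b=1$ and $s=\theta(N_3-N_2)$ has second coordinate $R_2^*(a')=R_2'$. Also, $R_1\le R_1^*(a')=C(\theta(N_3-N_1)/N_1)$, and
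$$R_1^*(a')-C\Big(\frac{\theta(N_3-N_2)}{N_1}\Big)\le\frac12\log\frac{N_3-N_1}{N_3-N_2}\le\frac12\log\frac\kappa{\kappa-1}.\tag{16}$$
For every $\kappa>1$,
$$\min\Big\{2e^2\kappa,\ \frac\kappa{\kappa-1}\Big\}\le2e^2+1<16.$$
Hence one of (15) and (16) proves (10). ∎

## VI. Power-Limited Gaussian Codes

In this section, we return to the real channel with a power constraint.

**Definition 3.** A *coset code of power $P$* has a lattice $\Lambda$ and a map $c$ as in Definition 1. The encoder sends a point $X$ of the coset $c(W_0,W_1,W_2)$, chosen by any random rule with $E|X|^2\le nP$. Decoder $k$ is a function of $\beta_kY_k\bmod\Lambda$, for a scalar $\beta_k$ with $|1-\beta_k|\le2N_k/P$. The region $\mathcal L_P(R_0)$ is defined as in Definition 2, with leakage $I(W_1,W_2;Z)$.

The definition includes Voronoi shaping with MMSE-scaled lattice decoding [27]. A fixed dither is absorbed into $c$.

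**Theorem 4.** *Let $P_j\to\infty$. If pairs in $\mathcal L_{P_j}(R_0)$ converge to $(R_1,R_2)$, then $(R_1,R_2)\in\mathcal L(R_0)$.*

**Remark 6.** Under discrete Gaussian shaping, the condition on the decoders is no restriction. Suppose that $X$ is drawn from its coset $c$ with probabilities proportional to $g_{P'}(x)$, where $P'\ge P/2$. With $\beta=P'/(P'+N_k)$, completing the square gives
$$p(y_k|c)=g_{P'+N_k}(y_k)\,\frac{u_{\beta N_k}(c-\beta y_k)}{u_{P'}(c)}.$$
Thus $\beta Y_k\bmod\Lambda$ is a sufficient statistic, and the optimal decoders have the required form. No flatness assumption on $\Lambda$ is needed.

**Remark 7.** By Theorem 4 and compactness, for each $L$ and all sufficiently large finite $P$, the region $\mathcal L_P(0)$ satisfies (12) with right side $1+2/\log(L+1)$. The secrecy capacity region at power $P$ converges to $\mathcal C$. Hence the factor two is also approached by channels with finite power.

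*Proof of Theorem 4.* Consider a coset code of large power $P$, and put $nR=\log(M_0M_1M_2)$. The rates $R$ are bounded along the sequence. The constants in $O(\cdot)$ below depend only on this bound and on the noise variances.

Fix a receiver and drop its index. Its decoder observes
$$\hat Y=S+G+\Delta\bmod\Lambda,\qquad \Delta=(\beta-1)(X+G),\qquad E|\Delta|^2=nO(1/P).$$
Let $W$ be a constant, or $W_2$, or $(W_1,W_2)$. We show that
$$|h(\hat Y|W)-h(\bar Y|W)|=nO(P^{-1/2}).\tag{17}$$

Let $e^{-F}$ be the density of $\bar Y$ given $W$. Then $h(\bar Y|W)=EF(\bar Y)$ and $h(\hat Y|W)=EF(\hat Y)-K$, where $K$ is the conditional divergence of $\hat Y$ from $\bar Y$. Convexity and data processing give
$$\begin{aligned}0\le K&\le E\,D_{\mathrm{KL}}\big(\mathcal N(\beta X,\beta^2NI)\,\big\|\,\mathcal N(X,NI)\big)\\&\le\frac n2(\beta^2-1-\log\beta^2)+\frac{n(1-\beta)^2P}{2N}=nO(1/P).\end{aligned}$$

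Next, (3) gives $\nabla^2F\preceq I/N$. Evaluating $F$ at $y-N\nabla F(y)$ shows that
$$|\nabla F(y)|^2\le\frac2N\big(F(y)-\min F\big).$$
The transmitted coset has conditional probability at least $e^{-nR}$. Hence (3) also gives
$$\min F\ge-\log u_N(0),\qquad F(S+z)\le nR-\log u_N(0)+\frac{|z|^2}{2N}.$$
Therefore $|\nabla F(S+z)|^2\le2nR/N+|z|^2/N^2$ for all $z$. We integrate along the segment from $z=G$ to $z=G+\Delta$ and apply the Cauchy–Schwarz inequality. This gives $|EF(\hat Y)-EF(\bar Y)|=nO(P^{-1/2})$, which proves (17).

By (17), the bounds supplied by Fano's inequality for $I(W_2;\hat Y_2)$ and $I(W_1;\hat Y_1|W_2)$ hold for $\bar Y_2$ and $\bar Y_1$, with a loss of $nO(P^{-1/2})$. Secrecy for $Z$ implies secrecy for $\bar Z=Z\bmod\Lambda$. The converse argument of Theorem 1 now gives, as $P_j\to\infty$, a sequence of triples $(\Lambda,W_2,S)$ satisfying (2). The achievability part of Theorem 1 completes the proof. ∎

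## VII. Conclusion

We studied how much of the randomization in the secret superposition scheme of [5] can be supplied by one lattice at high power. At every boundary point with both rates positive, the additional randomness required is exactly that of the second layer. Without it, we determined the achievable region to within two bits in the rate of the strong receiver, and showed that the worst-case multiplicative loss is two. These results allow any map from the messages to the cosets.

Two questions remain open. We do not know whether $\mathcal L(0)=\mathcal R_I$. For power-limited codes, our converses are asymptotic in $P$, and we have not determined the required randomness at a fixed power.
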